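# The Exact Bayes Regret of Mixed-Effect Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mixed-effect contextual bandit, each of $K$ actions has its own $d$-dimensional parameter, and a Gaussian prior ties these parameters together. The known Bayes regret bound for this model is $\tilde O(\sqrt n)$ and has no matching lower bound. We determine the optimal Bayes regret, including its leading constant, when $K\ge d+2$ and the contexts are i.i.d. with a continuous positive density on the unit sphere. It is asymptotic to $\kappa_d^*\sigma^2S\log^2n$, where $\kappa_d^*$ is an explicit rational number and $S$ is the prior density of configurations in which one parameter touches the convex hull of the others. This extends Lai's 1987 theorem to contextual bandits. We also show that Thompson sampling has the larger constant $d/2$, and that every policy restricted to plausibly optimal actions is suboptimal. A simple modification of Thompson sampling attains the optimum.

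## 1 INTRODUCTION

In a *contextual bandit* (Li et al., 2010), an agent repeatedly sees a context, chooses an action, and collects a noisy reward. Aouali, Kveton and Katariya (2023) modeled correlated actions by letting their parameters share Gaussian effects. They proposed mixed-effect Thompson sampling (meTS) and proved an $\tilde O(\sqrt n)$ bound on its Bayes regret over $n$ rounds.

They had no lower bound, so they assessed the algorithm and the value of the structure by comparing upper bounds. The one Bayesian lower bound they could point to was that of Lai (1987), who found the exact $\log^2n$ asymptotics without contexts. This leaves three questions. What is the optimal Bayes regret with contexts? Does meTS attain it? How much of it is spent on learning the effects?

The answers depend on a feature of their model: all actions see the same context, so only the vertices of the convex hull of the action parameters are ever optimal. An example shows why this matters.

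**Niche movies:** Suppose that a movie's parameter lies at a small distance $\Delta$ from the boundary of the hull of the other movies. If it lies inside, no user prefers it, but confirming this takes many trials. If it lies outside, a niche of about $\Delta^{d-1}$ of the users prefers it, and the agent must locate the edges of that niche. These users are nearly identical, so their ratings say little about how the movie's appeal varies among them. It can be cheaper to show the movie to about $1/\Delta$ users who clearly prefer something else. Neither posterior sampling nor optimism does this.

Our contributions are as follows. **1)** We find the optimal Bayes regret up to a factor $1+o(1)$. It does not depend on the context density. **2)** We give an efficient algorithm that attains it. **3)** We find the exact asymptotic regret of meTS, which is $48/29$ times optimal for $d=2$ and $2.1$ times optimal for $d=5$. **4)** We find the exact price of taking only plausibly optimal actions. **5)** We show that learning the shared effects costs nothing at leading order.

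## 2 SETTING

We write $[K]=\{1,\dots,K\}$, $a_\pm=\max(\pm a,0)$, $|x|$ for the Euclidean norm, and $\|x\|_\Sigma^2=x^\top\Sigma x$.

### 2.1 Mixed-Effect Linear Bandit

In round $t$, the agent observes $X_t\in\mathbb R^d$, takes $A_t\in[K]$, and receives $Y_t$. The model of Aouali et al. (2023) is

$$
\Psi=(\psi_\ell)_{\ell\in[L]}\sim\mathcal N(\mu_\Psi,\Sigma_\Psi),\qquad
\theta_i\mid\Psi\sim\mathcal N\Big(\sum_\ell b_{i,\ell}\psi_\ell,\ \Sigma_{0,i}\Big),\qquad
Y_t\sim\mathcal N(X_t^\top\theta_{A_t},\sigma^2),
\tag{1}
$$

where the $\theta_i$ are independent given $\Psi$. We assume the following.

- The prior of $\Theta=(\theta_i)_{i\in[K]}$ is Gaussian, with density $f_0$ and precision $\Lambda\succ0$. This holds in (1) when every $\Sigma_{0,i}\succ0$. Theorems 1 and 2 hold for any such prior.
- The contexts are i.i.d., independent of $\Theta$, and have a continuous positive density on the unit sphere.
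- $d\ge2$ and $K\ge d+2$.

The model is fixed while $n\to\infty$.

### 2.2 Notion of Optimality

Let $A^*(x)=\arg\max_kx^\top\theta_k$. Define

$$
\mathrm{Reg}=\sum_{t=1}^nX_t^\top(\theta_{A^*(X_t)}-\theta_{A_t}),\qquad \mathcal{BR}(n)=\mathbb E[\mathrm{Reg}].
$$

Let $\mathcal{BR}^*(n)$ be the infimum of $\mathcal{BR}(n)$ over all policies. A policy may know $n$, the prior and the context density.

Let $H_t$ be the history before round $t$, and let $G_{t,k}$ be the sum of $X_{t'}X_{t'}^\top$ over the rounds $t'<t$ with $A_{t'}=k$. The posterior of $\Theta$ is $\mathcal N(\mu_t,\Sigma_t)$, where $\Sigma_t^{-1}=\Lambda+\sigma^{-2}\mathrm{diag}(G_{t,k})_k$. We denote the marginal of $\theta_k$ by $\mathcal N(\mu_{t,k},\Sigma_{t,k})$ and its *width* by $s_{t,k}(x)=\|x\|_{\Sigma_{t,k}}$.

A policy is *plausible* if, with probability at least $1-n^{-2}$,

$$
X_t^\top(\mu_{t,k}-\mu_{t,A_t})\le\big(s_{t,k}(X_t)+s_{t,A_t}(X_t)\big)\log n\qquad\text{for all } t,k .
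$$

For large $n$, this class contains the greedy policy, Thompson sampling, and Bayesian UCB with the usual confidence levels.

### 2.3 Boundary Mass

Let $P_i$ be the convex hull of $\Theta_{-i}=(\theta_k)_{k\ne i}$. Define

$$
h_i(x)=\max_{k\ne i}x^\top\theta_k,\qquad g_i(x)=h_i(x)-x^\top\theta_i,\qquad D_i=-\min_{|x|=1}g_i(x).
$$

Then $D_i$ is the signed distance from $\theta_i$ to $\partial P_i$, positive outside $P_i$. The *boundary mass* of the prior is

$$
S=\sum_{i=1}^K\int\!\!\int_{\partial P_i}f_0(\Theta_{-i},p)\,dp\,d\Theta_{-i}\in(0,\infty),
\tag{2}
$$

where $dp$ is surface measure and $p$ takes the place of $\theta_i$.

## 3 ALGORITHM

Let $\hat A_t(x)=\arg\max_kx^\top\mu_{t,k}$ be the greedy action. Let $A_t'(x)=\arg\max_kx^\top\theta_k'$ be the action chosen by a fresh posterior sample $\Theta'$.

> **Algorithm 1.** Input: $\epsilon\in(0,1]$ and $\beta\in\{0,1/\log n\}$. In each round $t$:
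>
> 1. Draw $\tilde X$ uniformly from the sphere and $\tilde\Theta$ from the posterior. Set $\tilde r=\max_k\tilde X^\top(\tilde\theta_k-\tilde\theta_{\hat A_t(\tilde X)})$.
> 2. With probability $\beta\min(1,\tilde r/\sigma)$, *probe*: take a uniformly random action.
> 3. Otherwise take $A_t'(X_t)$ with probability $\epsilon$, and $\hat A_t(X_t)$ with probability $1-\epsilon$.
> 4. Update the posterior.

The choice $(\epsilon,\beta)=(1,0)$ is meTS. Step 3 is the $\epsilon$-Thompson sampling rule of Jin et al. (2023). Probing spends a vanishing fraction of the regret that the agent expects to suffer on uniform exploration. In the niche example, this produces enough probes without estimating $\Delta$.

A round uses the posterior mean and two posterior samples. With hierarchical sampling, its cost has the same order as a round of meTS.

## 4 ANALYSIS

We state the results, interpret the constant, and then outline the proof.

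### 4.1 Main Result

**Theorem 1.** *The optimal Bayes regret satisfies*

$$
\mathcal{BR}^*(n)=(\kappa_d^*+o(1))\,\sigma^2S\log^2n,\qquad
\kappa_d^*=\frac1{d+1}+\frac{d-1}{4(d+1)}+\frac{d^2-1}{4(d+2)} .
$$

*Algorithm 1 with fixed $\epsilon$ and $\beta=1/\log n$ has $\mathcal{BR}(n)\le(\kappa_d^*+d\epsilon+o(1))\sigma^2S\log^2n$. It is therefore asymptotically optimal if $\epsilon\to0$ slowly enough.*

**Theorem 2.** *(a) The Bayes regret of meTS is $(d/2+o(1))\,\sigma^2S\log^2n$.*

*(b) The infimum of the Bayes regret over plausible policies is $(\kappa_d^\circ+o(1))\,\sigma^2S\log^2n$, where*

$$
\kappa_d^\circ=\frac{d^2+d+2}{4(d+1)}=\kappa_d^*+\frac{d-1}{4(d+2)} .
$$

*It is attained by Algorithm 1 with $\beta=0$ and $\epsilon\to0$ slowly enough.*

| $d$ | Optimal | Best plausible | meTS |
|---|---|---|---|
| 2 | 29/48 | 2/3 | 1 |
| 5 | 25/21 | 4/3 | 5/2 |

At $d=1$, all three formulas give $1/2$, which is Lai's constant. They are distinct for every $d\ge2$.

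### 4.2 Benefits of Structure

The prior enters the leading term only through $S$. This has two consequences for model (1).

**Proposition 3.** *(a) The optimal Bayes regret of an agent that is told $\Psi$ in advance is still $(\kappa_d^*+o(1))\sigma^2S\log^2n$.*

*(b) Suppose that $\Sigma_{0,i}=\sigma_0^2I$ for all $i$, and let $K_{\rm v}$ be the number of vertices of the convex hull of $\theta_1,\dots,\theta_K$. Then*

$$
S\le\big(2+\sqrt{2(d+1)\log K}\big)\,\mathbb E[K_{\rm v}]/\sigma_0 .
$$

The bound of Aouali et al. has one term for the actions and one for the effects, with the same polynomial order in $n$. Part (a) shows that under our assumptions the second cost is of lower order.

Part (b) replaces the number of actions by the number of actions that are ever optimal. When all actions have the same mixing weights, $\mathbb E[K_{\rm v}]=O((\log K)^{(d-1)/2})$ for fixed $d$ (Raynaud, 1970). The leading constant is then polylogarithmic in $K$.

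### 4.3 Sketch of the Regret Proof

The leading term comes from parameters with one small distance $\Delta=|D_i|$. Each side of the boundary has prior mass about $S\,d\Delta$. Put $\lambda_k=(\log(n\Delta^k))_+$. In units of $\sigma^2/\Delta$, there are three costs.

- **Testing.** If $D_i<0$, ruling out a niche costs $2\lambda_{d+1}$.
- **Estimating the level.** If $D_i>0$, error in the mean reward over the niche costs $\frac{d-1}2\lambda_{d+1}$.
- **Estimating the slope.** Error in how the reward varies across the niche costs $\frac{d^2-1}2\lambda_{d+1}$. Probing lowers this to $\frac{d^2-1}2\lambda_{d+2}$.

Thompson sampling pays the first cost once and the other two twice. Integrating against $d\Delta/\Delta$ gives the constants.

The main difficulty is that an underestimated action can be neglected for a long time, so the regret has heavy tails. We work instead with the posterior expected regret. It is determined by the history, so we can multiply it by the indicator of any event of posterior probability near one and barely change its mean. A suitable event makes each round accessible to convex geometry.

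## 5 RELATED WORK

Our model and question come from Aouali et al. (2023), who built on Russo and Van Roy (2014) and Hong et al. (2022). Zhu et al. (2026) sharpened the dependence of $\sqrt n$ bounds on a Gaussian prior. These bounds do not need our assumption on the contexts.

The closest result is that of Lai (1987) for bandits without contexts. We use his idea of integrating a cost of the form $\log(\cdot)/\Delta$ over small gaps, and his change of measure. Atsidakou et al. (2023) proved finite-time logarithmic Bayes regret bounds for fixed action sets and noted the lack of prior-dependent lower bounds in linear bandits.

Woodroofe (1979) and Sarkar (1991) showed that the myopic rule is asymptotically optimal in Bayesian one-armed problems with a covariate. Goldenshluger and Zeevi (2013) identified the $\log n$ cost of estimating a decision boundary. Wu et al. (2020) and Bastani et al. (2021) studied the free exploration that diverse contexts provide. Our leading term comes from the parameters at which this diversity degenerates.

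For a fixed instance, optimism is known to be suboptimal in linear bandits (Lattimore and Szepesvári, 2017; Hao et al., 2020). Theorem 2(b) quantifies a Bayesian counterpart, which holds for every nondegenerate Gaussian prior. Singhvi et al. (2026) found exact Bayes regret with one shared parameter, Gaussian arms, and a horizon proportional to the dimension. There, greedy selection is optimal and posterior sampling loses a factor approaching two. The same doubling appears in our two estimation costs.

## 6 CONCLUSIONS

We determined the optimal Bayes regret of mixed-effect linear bandits and the amounts by which meTS and plausible policies exceed it. The results are asymptotic with $K$ and $d$ fixed, and the error terms in our proofs decay slowly. They do not describe short horizons, where sharing information through the effects can matter greatly. Contexts of varying norm and the second-order term are not treated here.

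# Supplementary Materials

## ORGANIZATION

Appendix A fixes notation and proves two general inequalities. Appendix B describes parameters near the boundary. Appendices C and D prove the upper and lower bounds in Theorems 1 and 2. Appendix E proves Proposition 3.

## A PRELIMINARIES

### A.1 Notation

Dividing parameters and rewards by $\sigma$ divides the regret by $\sigma$ and multiplies $S$ by $\sigma$. We may therefore set $\sigma=1$. Throughout, $n$ is large and

$$
\lambda=\log n,\qquad \omega=\exp(\lambda^{2/5}),\qquad \lambda_k=(\log(n\Delta^k))_+ .
$$

Every positive power of $\omega$ dominates every power of $\lambda$, while $\log\omega=o(\lambda)$. We will use

$$
\int_{1/n}^{1/\omega}\lambda_k\,\frac{d\Delta}\Delta=(1+o(1))\frac{\lambda^2}{2k}.
\tag{3}
$$

Constants $c,C>0$ may depend on the model, on $\epsilon$, and on a constant $M$ introduced in Appendix C. The symbol $\tilde O(a)$ denotes a quantity bounded by $C\lambda^Ca$. Error terms are uniform in the round and in the parameters under discussion. "With overwhelming probability" (w.o.p.) means with probability $1-O(n^{-10})$, simultaneously for all rounds.

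We write $\mathbb E_\Theta$ for expectation given $\Theta$. We write $\langle f\rangle$ for the mean of $f(x)$ over a fresh context, with everything else fixed, and $\langle f;B\rangle=\langle f1_B\rangle$.

Let $W$ be standard normal, with density $\varphi$ and upper tail $\bar\Phi$. For $\epsilon\in[0,1]$, put

$$
\psi(z)=\mathbb E(W-z)_+,\qquad \chi_\epsilon(z)=\psi(|z|)+\epsilon|z|\bar\Phi(|z|).
$$

Then $\chi_\epsilon$ decreases in $|z|$, $\int_{\mathbb R}\chi_\epsilon=(1+\epsilon)/2$, and $\chi_\epsilon(z)\le\varphi(z)\le(1+|z|)\bar\Phi(z)$. We also use the standard estimates

$$
z\le-(\log\bar\Phi)'(z)\le1+z_+,\qquad
\frac{c\,\bar\Phi(z)}{1+z}\le\psi(z)\le\frac{\bar\Phi(z)}z\quad(z>0).
\tag{4}
$$

### A.2 Preliminary Results

We use two concentration bounds. The first is the matrix Chernoff bound (Tropp, 2012). If $Z_1,\dots,Z_t$ are i.i.d. $d\times d$ matrices with mean $\bar Z\succ0$ and $0\preceq Z_j\preceq R\bar Z$, then for $a\in(0,1)$ their sum lies between $(1-a)t\bar Z$ and $(1+a)t\bar Z$, except with probability $2de^{-a^2t/(3R)}$.

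The second is the martingale Chernoff bound. For bounded nonnegative adapted variables, w.o.p. the sum and the sum of conditional means are each at most twice the other plus $C\lambda$.

Since $cI\preceq\Lambda\preceq CI$,

$$
\mathrm{diag}(CI+G_{t,k})_k^{-1}\preceq\Sigma_t\preceq\mathrm{diag}(cI+G_{t,k})_k^{-1}.
\tag{5}
$$

Hence $\Sigma_{t,k}^{-1}\succeq G_{t,k}$, and $c/\sqrt n\le s_{t,k}\le C$ on the sphere.

Let $\pi_{t,k}(x)=\mathbb P(A_t'(x)=k\mid H_t)$. By (5), the vector $(x^\top(\theta'_k-\mu_{t,k})/s_{t,k}(x))_k$ has covariance between $cI$ and $CI$. It therefore gives probability at least $c$ to every orthant, so

$$
\pi_{t,\hat A_t(x)}(x)\ge c.
\tag{6}
$$

Part (a) of the next lemma is the elliptical potential lemma (Abbasi-Yadkori et al., 2011).

**Lemma 1.** *Select any $N$ rounds in which action $k$ is taken, and write $s_t=s_{t,k}(X_t)$. Summing over these rounds:*

*(a) $\sum s_t^2\le C\log(1+N)$.*

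*(b) If their contexts lie within $r\in[\lambda\Delta,1]$ of one unit vector, then $\sum\min(s_t,s_t^2/\Delta)\le C\Delta^{-1}\log(2+Nr^2)$.*

*Proof.* Let $V_j$ be $I$ plus the Gram matrix of the first $j$ selected contexts. By (5), the $j$-th squared width is at most $C\log(\det V_j/\det V_{j-1})$. This gives (a).

For (b), let $N_0=\lceil r^{-2}\rceil$. By (a), the first $N_0$ widths sum to at most $C\sqrt{N_0\lambda}\le C/\Delta$. If $N>N_0$, then $\det V_{N_0}\ge1+N_0$, while Hadamard's inequality gives $\det V_N\le(1+N)(1+Nr^2)^{d-1}$. The remaining squared widths therefore sum to at most $C\log(1+Nr^2)$. ∎

**Lemma 2.** *If $D_k>0$, $s$ is a norm, and $a\ge1$, then*

$$
\langle s;\ g_k\le D_k,\ |g_k|\le as\rangle\le Ca\,\langle\min(s,s^2/D_k);\ g_k\le0\rangle .
$$

*Proof.* Drop the index $k$. The sets $B_r=\{y:|y|\le1,\ g(y)\le r\}$ are convex. Choose a unit vector $x_0$ with $g(x_0)=-D$. For $-D<r<r'$, the homothety with center $x_0$ and ratio $(D+r)/(D+r')$ maps $B_{r'}$ into $B_r$. Since $g$ is positively homogeneous, it follows for $0<r\le D$ that

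$$
\mathbb P(|g(X)|\le r)\le C\,\mathrm{vol}(B_r\setminus B_{-r})\le C(r/D)\,\mathrm{vol}(B_0).
$$

Let $m=s(y_0)$ be the maximum of $s$ on $B_0$. If $x\in B_D$, then $(x+x_0)/2\in B_0$, so $s(x)\le3m$. Taking $r=\min(D,3am)$ bounds the left side of the claim by $Ca\min(m,m^2/D)\,\mathrm{vol}(B_0)$.

On $\frac34y_0+\frac14B_0\subset B_0$ we have $s\ge m/2$. Projecting this set radially gives contexts with $g\le0$ and $s\ge m/2$, of probability at least $c\,\mathrm{vol}(B_0)$. This bounds the right side from below. ∎

## B GEOMETRY NEAR THE BOUNDARY

### B.1 Regular Parameters

Let $\lambda^{-2}\le\eta\le1/2$. Call $(i,\Theta_{-i},p)$ *$\eta$-regular* if:

- each $\theta_k$ with $k\ne i$ has norm at most $1/\eta$, and has distance at least $\eta$ from the affine hull of any $d$ other points of $\Theta_{-i}$;
- $p$ lies in a facet of $P_i$, at distance at least $\eta$ from its relative boundary.

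Let $F$ index the $d$ vertices of this facet, let $u$ be its outer unit normal, and write $p=\sum_{j\in F}w_j\theta_j$ in barycentric coordinates. The facet has diameter at most $2/\eta$, so $w_j\ge\eta^2/2$. Let $J$ index the vertices of $P_i$. Actions outside $J\cup\{i\}$ are called *deep*.

We call $\Theta$ *regular* if $\theta_i=p+Du$ for such a triple and $0<\Delta:=|D|\le1/\omega$. We write $g=g_i$ and $h=h_i$. For $y\perp u$, put $\gamma(y)=\max_{j\in F}y^\top(\theta_j-p)$. Then $\eta|y|\le\gamma(y)\le2|y|/\eta$.

**Lemma 3.** *For an $\eta$-regular triple and $\theta_i=p+Du$ with $|D|\le\omega^{-1/4}$:*

*(a) If $y\perp u$ and $|y|\le\eta^2/4$, then $g(u+y)=\gamma(y)-D$. Moreover, $(u+y)^\top\theta_k\le h(u+y)-\eta/2$ for $k\notin F\cup\{i\}$.*

*(b) For unit $x$, $g(x)\ge-D+c\eta^3|x-u|$. In particular, $D_i=D$.*

*(c) Each $j\in J$ beats every other action by $c\eta^3$ on some spherical cap of radius $c\eta^4$. Each deep $k$ has $x^\top\theta_k\le h(x)-\eta$ for all unit $x$.*

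*Proof.* For $j\in F$ and $k\notin F\cup\{i\}$, we have $u^\top(\theta_j-\theta_k)\ge\eta$ and $|\theta_j-\theta_k|\le2/\eta$. This proves (a).

Write $x=au+y$ with $y\perp u$. The points of $F$ give $h(x)-x^\top p\ge\eta|y|$. If $a<0$, a point outside $F$ gives $h(x)-x^\top p\ge\eta|a|-2|y|/\eta$. Together these give $h(x)-x^\top p\ge c\eta^3|x-u|$. Since $g(x)=h(x)-x^\top p-Da$ and $|D(1-a)|\le|D||x-u|$, part (b) follows.

A vertex $\theta_j$ has distance at least $\eta$ from the hull of the other points of $\Theta_{-i}$. So it beats them by $\eta$ in some unit direction. In that direction it beats $p$ by $\eta^3/2$, because $F$ contains an index other than $j$. The first claim of (c) follows by Lipschitz continuity. A deep point has distance at least $\eta$ from every facet hyperplane, which gives the second. ∎

By (b) and (c), the representation $\theta_i=p+Du$ is unique. Let $\nu_\eta$ be the measure in (2) restricted to $\eta$-regular triples. Its total mass increases to $S$ as $\eta\downarrow0$. Since $\log f_0$ is $\tilde O(1)$-Lipschitz on the relevant region, the prior in these coordinates is

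$$
(1+o(1))\,\nu_\eta\otimes dD\qquad(|D|\le\omega^{-1/4}).
\tag{7}
$$

**Lemma 4.** *Let $\delta=\min_k|D_k|$. Then $\mathbb P(\delta\le a)\le Ca$. For $a\le1/\omega$, we have $\mathbb P(\delta\le a,\ \Theta\text{ not regular})\le Ca\eta$.*

*Proof.* Given $\Theta_{-i}$, the vector $\theta_i$ is Gaussian with a fixed nondegenerate covariance. If $|D_i|\le a$, it lies within $a$ of one of at most $K^d$ hyperplanes. This has conditional probability at most $Ca$.

The first regularity condition depends only on $\Theta_{-i}$ and fails with probability at most $C\eta$. If the second fails at the boundary point nearest to $\theta_i$, then two orthogonal coordinates of $\theta_i$ lie in intervals of lengths $2a$ and $4\eta$. There are boundedly many choices of these coordinates and intervals, each with conditional probability at most $Ca\eta$. ∎

### B.2 Barely Optimal Actions

In this subsection $\Theta$ is regular and $D=\Delta>0$. Define

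$$
q=\mathbb P(g(X)\le0),\qquad\bar G=\langle xx^\top;g\le0\rangle,\qquad t_\Delta=\omega\Delta^{-(d+1)},\qquad \mathsf D=uu^\top+\Delta^2I .
$$

By Lemma 3, the set $\{g\le0\}$ lies between caps around $u$ of radii $c\eta\Delta$ and $\tilde O(\Delta)$. Moreover, $|x-u|\le\tilde O(\Delta+g_+(x))$ for unit $x$. Hence

$$
q\le\tilde O(\Delta^{d-1}),\qquad
\Delta^{d-1}\mathsf D\preceq\tilde O(1)\bar G,\qquad
xx^\top\preceq\tilde O(1)\big(\mathsf D+g_+(x)^2I\big).
\tag{8}
$$

The first lemma describes the information that a policy with small regret can have.

**Lemma 5.** *For any policy, w.o.p. given $\Theta$, the inequality $\mathrm{Reg}\le\sqrt\omega/\Delta$ implies that for all $t_\Delta\le t\le n$,*

$$
(1-o(1))t\bar G\preceq G_{t,i}\preceq(1+o(1))t\bar G+\tilde O(Q)I,\qquad
Q:=\sum_{t:A_t=i}g_+(X_t)^2\le\tilde O(\sqrt\omega/\Delta).
$$

*Proof.* By (8) and matrix Chernoff, the contexts before round $t$ with $g\le0$ have Gram matrix $(1\pm o(1))t\bar G$.

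Call a round a mismatch if $1\{A_t=i\}\ne1\{g(X_t)\le0\}$. Its regret is at least $|g(X_t)|$. So at most $\omega^{3/4}/\Delta^2$ mismatches have $|g|>\Delta\omega^{-1/4}$. By Lemma 3, the other contexts have probability $\tilde O(\omega^{-1/4}\Delta^{d-1})$. Thus w.o.p. there are $\tilde O(\omega^{-1/4}t\Delta^{d-1})$ mismatches before $t$, and (8) bounds their effect on the Gram matrix. Finally, $Q\le\tilde O(\mathrm{Reg})$. ∎

The second lemma converts information into loss.

**Lemma 6.** *Let $t_\Delta\le t\le n$, $\Sigma^{-1}\succeq t\bar G/2$, and $\|m-\theta_i\|_{\Sigma^{-1}}\le\lambda$. Put $s(x)=\|x\|_\Sigma$ and $z(x)=(h(x)-x^\top m)/s(x)$. Then*

$$
\langle s\chi_\epsilon(z)\rangle=\frac{(1+\epsilon)(d-1)}{2t\Delta}\,(\mathcal L+o(1)),
$$

*where $\mathcal L$ has the following properties.*

*(a) If $\Sigma^{-1}\succeq(1-o(1))t\bar G$, then $\mathcal L\le d+2+o(1)$. If also $\Sigma^{-1}\succeq\omega^{1/4}t\Delta^{d+1}I$, then $\mathcal L\le1+o(1)$.*

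*(b) Suppose that $\Sigma^{-1}\preceq(1+o(1))t\bar G+NI$. If $N\le\omega^{-1/4}t\Delta^{d-1}$, then $\mathcal L\ge1-o(1)$. If $N\le\omega^{-1/4}t\Delta^{d+1}$, then $\mathcal L\ge d+2-o(1)$.*

*Proof.* **Localization.** Let $v=(t\Delta^{d+1})^{-1/2}\le\omega^{-1/2}$. By (8),

$$
s(u)\le\tilde O(v\Delta),\qquad\|\Sigma\|^{1/2}+|m-\theta_i|\le\tilde O(v).
\tag{9}
$$

Contexts with $|z|>\lambda$ contribute $O(e^{-\lambda^2/2})$. The others satisfy $|g|\le2\lambda s\le\tilde O(v)(\Delta+|g|)$, so both $|g|$ and $s$ are $\tilde O(v\Delta)$ there. These contexts lie within $\tilde O(\Delta)$ of $u$ and have probability $\tilde O(v\Delta^{d-1})$. Since $v^2\Delta^d=1/(t\Delta)$,

$$
\langle s;|z|\le\lambda\rangle\le\tilde O(1/(t\Delta)).
\tag{10}
$$

**Integration.** Write $x=(u+y)/|u+y|$ with $y\perp u$. On the relevant region, $|u+y|=1+o(1)$ and the density of $y$ is constant up to a factor $1+o(1)$. The functions

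$$
\alpha_j(y)=w_j\big(1-y^\top(\theta_j-p)/\Delta\big),\qquad j\in F,
$$

sum to one, and $g(u+y)=-\min_j\Delta\alpha_j/w_j$. They are the barycentric coordinates of the simplex $\{y:g(u+y)\le0\}$.

The relevant points lie in slabs $|\alpha_j|\le\tilde O(v)$ around the facets of this simplex. Those with a second coordinate below $\sqrt v$ contribute $\tilde O(\sqrt v)/(t\Delta)$ and can be ignored.

Consider a line crossing facet $j$ orthogonally at a remaining point $y_0$. By (9), on the part of the line with $|g|\le3\lambda s$, we have $s=(1+o(1))s(u+y_0)$. The numerator of $z$ is an affine function of $g$ there, with slope $1+o(1)$. So along this line

$$
\int s\chi_\epsilon(z)\,dg=(1+o(1))\frac{1+\epsilon}2s(u+y_0)^2 .
$$

Under the uniform law on the simplex, $\alpha_j$ has density $d-1$ at zero. Facet $j$ therefore carries context probability $(1+o(1))q(d-1)w_j/\Delta$ per unit of $g$. This gives the formula with

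$$
\mathcal L=tq\sum_{j\in F}w_j\,\mathrm{avg}_{y\in\text{facet }j}\ s(u+y)^2 .
$$

**Evaluation.** Let $\bar y$ be the centroid. The uniform law on the simplex has $\mathrm{Cov}(\alpha)=(I-\mathbf 1\mathbf 1^\top/d)/(d(d+1))$. The leverage formula for regression with an intercept gives

$$
q\|u+y\|^2_{\bar G^{-1}}=(1+o(1))\big[1+d(d+1)(|\alpha(y)|^2-1/d)\big].
$$

The bracket equals $1$ at $\bar y$. On each facet $|\alpha|^2$ has mean $2/d$, so the bracket has mean $d+2$. This shows that $\mathcal L$ is bounded and proves the first claim of (a). It also proves the second claim of (b), where $NI\preceq o(1)t\bar G$ by (8).

For the second claim of (a), use $s(u+y)\le s(u+\bar y)+\|\Sigma\|^{1/2}|y-\bar y|$. The last term is $o((tq)^{-1/2})$. For the first claim of (b), Cauchy–Schwarz gives

$$
s(u+y)^2\ge1/(u^\top\Sigma^{-1}u)\ge(1-o(1))/(tq).
\tag{11}
$$

∎

## C REGRET UPPER BOUNDS

We analyze Algorithm 1 with fixed $\epsilon$, and take $\eta=\lambda^{-2}$. We omit the index $t$ when the round is fixed.

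### C.1 Typical Rounds

Averaging over a context and a posterior sample, define

$$
U_t=\mathbb E[X^\top(\theta'_{A'}-\theta'_{\hat A})\mid H_t],\qquad
V_t=\mathbb E[X^\top(\mu_{\hat A}-\mu_{A'})\mid H_t].
$$

Both integrands are nonnegative. The posterior expected regret is $U_t$ for the greedy action and $U_t+V_t$ for the sampled action. Put $r_t=U_t+\epsilon V_t\le C$.

The conditional probability $\beta_t$ of probing satisfies

$$
c\beta U_t/\lambda-n^{-10}\le\beta_t\le C\beta U_t,
\tag{12}
$$

because $\tilde r\le\lambda$ w.o.p. A probe costs at most $2\max_k|\theta_k|$, which has Gaussian tails. Probes therefore cost at most $C\beta\sqrt\lambda\,\mathbb E\sum_tU_t+o(1)$ in total, and $\mathcal{BR}(n)\le(1+o(1))\mathbb E\sum_tr_t+o(1)$.

For nonnegative functions $f_t$ determined by $(H_t,\Theta)$, Step 3 of the algorithm gives

$$
\epsilon(1-\beta)\,\mathbb E_\Theta\sum_t\langle f_t\pi_{t,k}\rangle\le\mathbb E_\Theta\sum_{t:A_t=k}f_t(X_t).
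\tag{13}
$$

Let $\iota_t=\sum_k\langle\pi_{t,k}s_{t,k}^2\rangle\ge c/n$. By Lemma 1(a), $\sum_t\iota_t\le C\lambda$, both in expectation and w.o.p. given $\Theta$.

Fix a large constant $M$. Call round $t$ *typical* if

$$
\|\Theta-\mu_t\|_{\Sigma_t^{-1}}\le M\qquad\text{and}\qquad\langle s_{t,A^*}^2\rangle\le M\iota_t .
$$

The posterior mean of $\langle s_{t,A^*}^2\rangle$ is $\iota_t$. By Markov's inequality, a round is typical with posterior probability at least $1-Kd/M^2-1/M$. Put $\rho_t=r_t1\{t\text{ typical}\}$. Since $r_t$ is determined by $H_t$,

$$
\mathcal{BR}(n)\le\frac{1+o(1)}{1-Kd/M^2-1/M}\,\mathbb E\sum_t\rho_t+o(1).
\tag{14}
$$

Our leading constants for $\mathbb E\sum_t\rho_t$ will not depend on $M$. We let $M\to\infty$ at the end.

### C.2 Discarding Irregular Parameters

**Lemma 7.** *For almost every $\Theta$,*

$$
\rho_t\le\frac C\delta\Big(\iota_t+\lambda\sum_k\langle\pi_ks_k^2;\ s_k\ge\delta/\lambda\rangle\Big)+n^{-10},
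\qquad
\mathbb E_\Theta\sum_t\rho_t\le\frac{C\lambda}\delta\log\Big(2+\frac\lambda\delta\Big)+1 .
$$

*Proof.* Consider a typical round. Let $Z=\|\Theta'-\mu_t\|_{\Sigma_t^{-1}}$, which is independent of the context. The integrand of $U_t+V_t$ vanishes unless $A'\ne\hat A$. In that case, let $k$ have the largest width at $x$ among $A'$, $\hat A$ and $A^*$.

The integrand is at most $2Zs_k$. Both $A'$ and $\hat A$ have regret at most $2(M+Z)s_k$, and one of them differs from $A^*$. Hence $|g_k(x)|\le2(M+Z)s_k$.

First suppose that $D_k>0$ and $g_k(x)\le D_k$. By Lemma 2, these cases contribute at most

$$
C\,\mathbb E[Z(M+Z)]\sum_k\langle s_k^2;g_k\le0\rangle/\delta\le C\iota_t/\delta .
$$

Otherwise $g_k(x)\ge\delta$, so $k\in\{A',\hat A\}$. Values $Z>C\sqrt\lambda$ contribute at most $n^{-10}$. For the other values, $s_k\ge\delta/(C\sqrt\lambda)$ and the integrand is at most $C\lambda s_k^2/\delta$. With (6), this proves the first claim.

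By Lemma 1(a), each action is taken at most $C\lambda^3/\delta^2$ times with width at least $\delta/\lambda$. Applying Lemma 1(a) to these rounds, and then (13), proves the second claim. ∎

Now apply Lemma 4. Parameters with $\delta>1/\omega$ contribute $O(\lambda\log^2\omega)=O(\lambda^{9/5})$ to $\mathbb E\sum_t\rho_t$. Irregular parameters with $1/n\le\delta\le1/\omega$ contribute $O(\eta\lambda^3)=O(\lambda)$. Those with $\delta<1/n$ contribute $O(1)$, since $r_t\le C$.

It remains to treat regular parameters with $\Delta\ge1/n$. The same estimates also give the preliminary bound $\mathcal{BR}(n)\le C\lambda^3$.

### C.3 Reduction to One Action

Fix a regular $\Theta$. Put $s=s_{t,i}$, $\hat g(x)=h(x)-x^\top\mu_{t,i}$, and $z=\hat g/s$. In a typical round,

$$
|z-g/s|\le M.
\tag{15}
$$

**Lemma 8.** *In a typical round:*

*(a) $U_t+aV_t\le(1+o(1))\langle s\chi_a(z)\rangle+\tilde O(\iota_t)$ for every $a\in[0,1]$.*

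*(b) If $0\le f\le\tilde O(s)$, then $\langle f\bar\Phi(z)\rangle\le(1+o(1))\langle f\pi_i\rangle+\tilde O(\iota_t)$.*

*Proof.* The integral of a nonnegative quadratic form over a cap of radius $r$ is at least $cr^{d+1}$ times its maximum on the sphere. By Lemma 3(c) and typicality,

$$
\zeta:=\lambda\max_{j\in J}\max_{|x|=1}s_j(x)\qquad\text{satisfies}\qquad\zeta^2\le\tilde O(\iota_t).
$$

We may assume that $Z\le C\sqrt\lambda$, at a cost of $n^{-10}\le\iota_t$. For $j\in J$, the numbers $x^\top\theta_j$, $x^\top\mu_j$ and $x^\top\theta_j'$ are then within $\zeta$ of each other.

If $A'$ or $\hat A$ is a deep action $k$, then $\eta\le\lambda s_k+\zeta$. By (6) and Markov's inequality, this has probability $\tilde O(\iota_t)$ over the context and the sample. We may discard this event too.

(a) Call $x$ *narrow* if $s(x)\le\lambda^2\zeta$, and *wide* otherwise. Suppose that $A'\ne\hat A$, and that either both lie in $J$ or $x$ is narrow. Then the integrand and $|x^\top(\theta_{A'}-\theta_{\hat A})|$ are both $\tilde O(\zeta)$. These two parameters are $c\eta^3$ apart, so such contexts have probability $\tilde O(\zeta)$. They contribute $\tilde O(\zeta^2)$.

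Now let $x$ be wide, and write $x^\top(\theta_i'-\mu_i)=sW$ with $W$ standard normal. If $A'=i$ and $\hat A\in J$, then $-\lambda^{-2}\le z\le\lambda$ and $W\ge z-\lambda^{-2}$. The integrand is at most $s(W-z+az+3\lambda^{-2})$. By (4), its expectation over this range of $W$ is at most $(1+O(1/\lambda))s\chi_a(z)$. The case $\hat A=i$, $A'\in J$ is the same with $(W,z)$ replaced by $(-W,-z)$.

(b) Outside the discarded events, $W>z+\zeta/s$ implies $A'=i$. Contexts with $z>\lambda$ are negligible. For the other wide contexts, $\bar\Phi(z+\zeta/s)=(1-o(1))\bar\Phi(z)$.

For narrow contexts with $|g|>2\lambda^3\zeta$, (15) gives either $z>\lambda$ or $z+\zeta/s<-\lambda$, so the same reasoning applies. The remaining narrow contexts have probability $\tilde O(\zeta)$, and $f\le\tilde O(\zeta)$ on them. ∎

Let $\sum'$ denote a sum over typical rounds. By Lemma 8(b) and (13), for $0\le f_t\le\tilde O(s_t)$ determined by $(H_t,\Theta)$,

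$$
\epsilon\,\mathbb E_\Theta{\sum_t}'\langle f_t\bar\Phi(z_t)\rangle\le(1+o(1))\,\mathbb E_\Theta{\sum_{t:A_t=i}}'f_t(X_t)+\tilde O(1).
\tag{16}
$$

Note that $\tilde O(1)=o(1/\Delta)$.

Define the *cost* of a class of pairs $(t,x)$ as its contribution to $\mathbb E_\Theta\sum'_t\langle s\chi_\epsilon(z)\rangle$. By Lemma 8(a), it suffices to bound costs. We use four classes:

- *far:* $g>\lambda^4\Delta$;
- *low:* $\Delta\le g\le\lambda^4\Delta$ and $z\le2\lambda^{1/4}$;
- *high:* $\Delta\le g\le\lambda^4\Delta$ and $z>2\lambda^{1/4}$;
- *near:* $g<\Delta$.

Contexts that are not far lie within $\tilde O(\Delta)$ of $u$ and have probability $\tilde O(\Delta^{d-1})$.

**Far pairs** with $z>\lambda$ are negligible. The others have $s\ge\lambda^3\Delta/2$ and $s\chi_\epsilon(z)\le C\lambda s\bar\Phi(z)$. By Lemma 1(a), the widths of all such pulls sum to at most $C/(\lambda^2\Delta)$. By (16), far pairs cost $o(1/\Delta)$.

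**Low pairs** have $s\ge\Delta/(3\lambda^{1/4})$, so $s\chi_\epsilon(z)\le C\sqrt\lambda\min(s,s^2/\Delta)\bar\Phi(z)$. By Lemma 1(a), there are $\tilde O(\Delta^{-2})$ pulls at low pairs. By Lemma 1(b) and (16), they cost $O(\sqrt\lambda\log\lambda/\Delta)=o(\lambda/\Delta)$.

**High pairs** satisfy, by (4) and (15),

$$
s\chi_\epsilon(z)=(\epsilon+o(1))\,g\,\bar\Phi(z).
\tag{17}
$$

### C.4 Barely Dominated Actions

**Lemma 9.** *If $D=-\Delta$, then $\mathbb E_\Theta\sum_t\rho_t\le(2\lambda_{d+1}+o(\lambda))/\Delta$.*

*Proof.* Here $g\ge\Delta$ on the sphere, so only high pairs remain. We show that their cost comes from contexts with gap $(1+o(1))\Delta$, and then count the pulls there.

**A pointwise bound.** In a typical round, every unit $x$ satisfies

$$
\bar\Phi(z(x))\le\tilde O\big(\iota_t/g(x)^{d+1}\big).
\tag{18}
$$

This is immediate if $z(x)>\lambda$. Otherwise $s(x)\ge g(x)/(2\lambda)$. Both $s$ and $\hat g$ are $\tilde O(1)$-Lipschitz. On a cap of radius $g(x)\lambda^{-C}$ around $x$, we therefore have $s\ge s(x)/2$ and $z\le z(x)+1/\lambda$. Hence $g(x)^{d+1}\bar\Phi(z(x))\le\tilde O(\langle s^2\bar\Phi(z)\rangle)$. Lemma 8(b) with $f=s^2$ gives (18).

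**Major pairs.** Call a high pair *major* if

$$
\bar\Phi(z(x))>\iota_t\,\Delta^{-(d+1)}\exp(-\lambda^{1/40}).
$$

By (17) and $\mathbb E_\Theta\sum_t\iota_t\le C\lambda$, the other high pairs cost $o(1/\Delta)$.

Fix a major pair and write $z_*=z(x)>2\lambda^{1/4}$. Since $\iota_t\ge c/n$,

$$
z_*^2\le2\lambda_{d+1}+o(\lambda).
\tag{19}
$$

The function $z$ is invariant under positive scaling. For every $x_1=u+y_1$ with $y_1\perp u$ and $|y_1|=\eta^2/4$, we claim that

$$
z(u)\ge z_*-\lambda^{-1/5},\qquad z(x_1)\ge z_*+\lambda^{-1/8}.
\tag{20}
$$

If the first inequality failed, (4) and (18) would give $\bar\Phi(z_*)\le e^{-\lambda^{1/20}}\tilde O(\iota_t\Delta^{-(d+1)})$. If the second failed, they would give $\bar\Phi(z_*)\le e^{C\lambda^{3/8}}\tilde O(\iota_t)$, since $g(x_1)\ge\eta^3/4$. Both contradict the definition of a major pair, the second because $1/\Delta\ge e^{\lambda^{2/5}}$. By (15) and (20), $\hat g=(1+o(1))g$ at $u$ and at $x_1$.

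**Major contexts are central.** Write $x=(u+y)/|u+y|$ and $u+y=(1-\tau)u+\tau x_1$, with $x_1$ as above. By Lemma 3(a), $\hat g$ is affine on the segment $[u,x_1]$. So $\hat g-z_*s$ is concave there, and it vanishes at $u+y$. Hence

$$
(1-\tau)\hat g(u)\Big(1-\frac{z_*}{z(u)}\Big)+\tau\hat g(x_1)\Big(1-\frac{z_*}{z(x_1)}\Big)\le0 .
$$

With (20), this gives $z(u)\le z_*$ and $\gamma(y)\le\tau g(x_1)\le5\lambda^{-3/40}\Delta$. In particular,

$$
s(u)=(1+o(1))\Delta/z_* .
\tag{21}
$$

Call a context *central* if $\gamma(y)\le5\lambda^{-3/40}\Delta$. Central contexts have $g=(1+o(1))\Delta$.

**Counting.** Suppose that action $i$ was taken at $N\ge1$ central contexts before this round. Let $\bar y$ be the mean of their coordinates $y$. Then $G_{t,i}\succeq(1-o(1))N(u+\bar y)(u+\bar y)^\top$, so

$$
s(u+\bar y)\le(1+o(1))N^{-1/2}.
$$

By convexity, $\gamma(\bar y)=o(\Delta)$. Write $\bar y=\tau y_1$ with $|y_1|=\eta^2/4$, so that $\tau=o(1)$. By (20) and (21),

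$$
s(\bar y)\le\tau s(u+y_1)+\tau s(u)\le\frac{2(\gamma(\bar y)+\tau\Delta)}{z_*}+\tau s(u)=o(\Delta/z_*).
$$

The triangle inequality and (21) now give $N\le(1+o(1))z_*^2/\Delta^2$.

Every major pair is central. By (19), there are thus at most $(2\lambda_{d+1}+o(\lambda))/\Delta^2$ pulls at major pairs. Apply (17), and then (16) with $f=g1\{\text{major}\}\le2\lambda s$. The factors $\epsilon$ cancel, and the lemma follows. ∎

### C.5 Barely Optimal Actions

Let $D=\Delta$.

**Rounds before $t_\Delta$.** By (17), high pairs cost at most $t_\Delta\tilde O(\Delta^d)e^{-2\sqrt\lambda}=o(1/\Delta)$.

For near pairs, (15) gives $\chi_\epsilon(z)\le\sum_{a\ge1}\varphi(a-1)1\{|g|\le(a+M)s\}$. Also, $\bar\Phi(z)\ge\bar\Phi(M)$ on $\{g\le0\}$. Lemma 2 therefore yields

$$
\langle s\chi_\epsilon(z);g<\Delta\rangle\le C\langle\min(s,s^2/\Delta)\bar\Phi(z);g\le0\rangle .
$$

The expected number of contexts with $g\le0$ before $t_\Delta$ is $\tilde O(\omega/\Delta^2)$. By (16), Lemma 1(b) and Jensen's inequality, near pairs cost $O(\log\omega/\Delta)$. So all rounds before $t_\Delta$ together cost $o(\lambda/\Delta)$.

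**Later rounds.** By Markov's inequality,

$$
\mathbb E[\Delta^{-1};\ \Theta\text{ regular},\ \mathrm{Reg}>\sqrt\omega/\Delta]\le\mathcal{BR}(n)/\sqrt\omega .
\tag{22}
$$

By Lemma 7, $\sum_t\rho_t\le\tilde O(1/\Delta)$ w.o.p. Since $\mathcal{BR}(n)\le C\lambda^3$, we may assume that the conclusion of Lemma 5 holds, at a total cost of $o(1)$. Lemmas 8(a) and 6(a) then give

$$
\sum_{t\ge t_\Delta}\rho_t\le\frac{(1+\epsilon)(d-1)(d+2)\lambda_{d+1}+o(\lambda)}{2\Delta}.
\tag{23}
$$

Now suppose that $\beta=1/\lambda$. Let $t_0$ be the first round with $\sum_{t<t_0}U_t\ge1/\Delta$, or $n+1$ if there is none.

For $t_\Delta\le t<t_0$, use $r_t\le U_t+\epsilon(U_t+V_t)$. The terms $U_t$ sum to at most $1/\Delta+C$. The other terms are bounded by Lemmas 8(a) and 6(a) with $\chi_1$.

By (12), w.o.p. at least $c/(\lambda^2\Delta)$ probes occur before $t_0$ if $t_0\le n$. The decision to probe does not depend on the current context, so the context–action pairs of successive probes are i.i.d. Hence w.o.p. $G_{t,i}\succeq cI/(\lambda^2\Delta)$ for $t\ge t_0$. Lemma 6(a) now gives $\mathcal L\le1+o(1)$ in typical rounds with $\max(t_0,t_\Delta)\le t\le\Delta^{-(d+2)}/\omega$. Therefore

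$$
\sum_{t\ge t_\Delta}\rho_t\le\frac{(1+\epsilon)(d-1)\big(\lambda_{d+1}+(d+1)\lambda_{d+2}\big)}{2\Delta}
+\frac{\epsilon(d-1)(d+2)\lambda_{d+1}+o(\lambda)}\Delta .
\tag{24}
$$

**Integration.** Combine Lemma 9 with (23), and use (3), (7) and (14). The coefficient of $S\lambda^2$ is at most

$$
\frac1{d+1}+\frac{(1+\epsilon)(d-1)(d+2)}{4(d+1)} .
$$

This equals $d/2$ at $\epsilon=1$ and tends to $\kappa_d^\circ$ as $\epsilon\to0$. Using (24) instead gives at most $\kappa_d^*+d\epsilon$. A diagonal argument allows $\epsilon\to0$ with $n$. With $\beta=0$ the algorithm is plausible, because $Z\le\lambda$ w.o.p. This proves all the upper bounds. ∎

## D REGRET LOWER BOUNDS

In this appendix $\eta$ is fixed, and constants may depend on it. We let $\eta\to0$ at the end. We may assume that $\mathcal{BR}(n)\le\lambda^3$. We bound the actual regret on the disjoint events $D<0$ and $D>0$, and then add the bounds.

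### D.1 Barely Dominated Actions

Fix a regular triple and $\Delta\le1/\omega$ with $n\Delta^{d+1}\ge\omega$. Let $\mathbb P_-$ and $\mathbb P_+$ be the laws of the history for $D=-\Delta$ and $D=\Delta/\lambda$. Let $R_\pm$ be the corresponding expected regrets, and let $N$ count the pulls of action $i$. Then $R_-\ge\Delta\,\mathbb E_-N$.

By (7), the set where $R_+>\sqrt\omega/\Delta$ has measure at most $C\lambda\,\mathcal{BR}(n)/\sqrt\omega$ under $\nu_\eta\otimes d\Delta/\Delta$. We ignore it. Elsewhere we claim that

$$
R_-\ge(2\lambda_{d+1}-o(\lambda))/\Delta.
\tag{25}
$$

We may assume that $R_-\le\lambda^2/\Delta$. Under $\mathbb P_+$, action $i$ wins by $\Delta/(2\lambda)$ on a set of contexts of probability $q_+\ge c(\Delta/\lambda)^{d-1}$. W.o.p. at least $nq_+/2$ contexts fall in this set. For $B=\{N\le nq_+/4\}$, Markov's inequality gives

$$
\mathbb P_-(B^c)\le\tilde O\Big(\frac1{n\Delta^{d+1}}\Big)=o(1),\qquad
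\mathbb P_+(B)\le\tilde O\Big(\frac{\sqrt\omega}{n\Delta^{d+1}}\Big).
$$

By the chain rule and data processing,

$$
\tfrac12(1+1/\lambda)^2\Delta^2\,\mathbb E_-N\ge\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\ge\mathbb P_-(B)\log\frac1{\mathbb P_+(B)}-\log2 .
$$

This proves (25). When $n\Delta^{d+1}<\omega$, (25) is trivial because $\lambda_{d+1}=o(\lambda)$.

### D.2 Barely Optimal Actions

Let $\mathcal O_i$ be the event that $\Theta$ is $(\eta/2)$-regular with index $i$ and $D>0$. These events are disjoint. Let $\mathcal F_t$ be generated by $(H_t,\Theta_{-i})$, and put

$$
\bar r_t=\mathbb E\big[X_t^\top(\theta_{A^*(X_t)}-\theta_{A_t})\,1_{\mathcal O_i}\bigm|\mathcal F_t\big]\ge0 .
$$

Then $\mathbb E[\mathrm{Reg};\mathcal O_i]=\mathbb E\sum_t\bar r_t$. Given $\mathcal F_t$, the law of $\theta_i$ is $\mathcal N(m,\Sigma)$ with $\Sigma^{-1}=\Lambda_{ii}+G_{t,i}$.

Since $\bar r_t\ge0$, it suffices to bound it at outcomes with the following properties:

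- $\Theta$ is $\eta$-regular with index $i$ and $1/n\le D=\Delta\le1/(2\omega)$;
- the conclusion of Lemma 5 holds;
- $\|\theta_i-m\|_{\Sigma^{-1}}$ and $\|\Theta-\mu_t\|_{\Sigma_t^{-1}}$ are at most $\lambda$ in every round.

Our bounds on $\sum_t\bar r_t$ will be $O(\lambda/\Delta)$. By (22), imposing the last two properties changes their integrals by $o(1)$.

Let $t\ge t_\Delta$. By (9), $\mathcal N(m,\Sigma)$ puts all but $e^{-c\lambda^2}$ of its mass on points of $\mathcal O_i$ above the same facet. We can thus drop $1_{\mathcal O_i}$ from the losses below, at a cost of $n^{-5}$.

Given $\mathcal F_t$ and $X_t=x$, the gap $g(x)$ has law $\mathcal N(sz,s^2)$ and is independent of $A_t$. Here $s$ and $z$ are as in Lemma 6. Taking action $i$ loses $g_+$, and not taking it loses at least $g_-$. The conditional means of these losses are

$$
s(\psi(|z|)+z_+)\qquad\text{and}\qquad s(\psi(|z|)+z_-).
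\tag{26}
$$

Hence $\bar r_t\ge\langle s\chi_0(z)\rangle-n^{-5}$.

Apply Lemma 6(b) with $N=\tilde O(1+Q)\le\tilde O(\sqrt\omega/\Delta)$. It gives $\mathcal L\ge1-o(1)$ for $t\ge t_\Delta$, and $\mathcal L\ge d+2-o(1)$ for $t\ge\omega\Delta^{-(d+2)}$. So

$$
\sum_t\bar r_t\ge\frac{(d-1)\big(\lambda_{d+1}+(d+1)\lambda_{d+2}\big)-o(\lambda)}{2\Delta}.
\tag{27}
$$

Integrating (25) and (27) with (3) and (7) completes the proof of Theorem 1. ∎

### D.3 Plausible Policies

We show that a plausible policy gains little information from distant contexts. The first step is to show that the vertices in $J$ are learned early, even when we condition on a small $\Delta$.

For a power of two $T\in[\sqrt\omega,n]$, let $B_T$ be the event that $G_{T,j}\not\succeq c_0TI$ for some $j\in J$, where $c_0$ is a small constant. By matrix Chernoff, the contexts in each cap of Lemma 3(c) have Gram matrix at least $2c_0TI$, except with probability $Ce^{-cT}$. If they do and $B_T$ occurs, then at least $c_0T$ of them received a wrong action. So for any height $0<D'\le\omega^{-1/4}$ above the same triple,

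$$
\mathbb P_{D'}(B_T)\le C\,\mathbb E_{D'}[\mathrm{Reg}]/T+Ce^{-cT}.
$$

For $D'\in[\Delta,\Delta+T^{-2/3}]$, Pinsker's inequality gives $\mathbb P_\Delta(B_T)\le\mathbb P_{D'}(B_T)+T^{-1/6}$. Average over $D'$, integrate over the triple, and use (7):

$$
\int\mathbb P_\Delta(B_T)\,d\nu_\eta\le CT^{-1/6}+C\,\mathcal{BR}(n)\,T^{-1/3}.
$$

The sum over $T$ is $\tilde O(\omega^{-1/12})$, uniformly in $\Delta$. We may therefore add to the properties in D.2 that no $B_T$ occurs and that the plausibility inequality holds in every round.

By (5), we then have $s_{t,j}^2\le C/t$ on the sphere for $j\in J$ and $t\ge2\sqrt\omega$. When $A_t=i$, plausibility gives

$$
g_+(X_t)\le2\lambda\Big(s_{t,i}(X_t)+\max_{j\in J}s_{t,j}(X_t)\Big).
$$

By Lemma 1(a), $Q\le\tilde O(\sqrt\omega)$. Lemma 6(b) now gives $\mathcal L\ge d+2-o(1)$ for every $t\ge t_\Delta$, so

$$
\sum_t\bar r_t\ge\frac{(d-1)(d+2)\lambda_{d+1}-o(\lambda)}{2\Delta}.
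\tag{28}
$$

Integrating (25) and (28) completes the proof of Theorem 2(b). ∎

### D.4 Thompson Sampling

Since meTS is plausible, we can work at the outcomes used in D.3. Fix $t\ge t_\Delta$ and a context $x$ with $|z(x)|\le\lambda$. It lies within $\tilde O(\Delta)$ of $u$. Let $E$ be the event that the sample satisfies $x^\top\theta_i'>\max_{j\in F}x^\top\theta_j'$.

Off $E$, action $i$ is almost surely not taken, so the regret is at least $g_-$. On $E$, the action is either $i$ or lies outside $F\cup\{i\}$. In the second case its regret is at least $\eta/4$ by Lemma 3(a), whereas $g_+=o(1)$. So on $E$ the regret is at least $g_+$.

We next compute the probability of $E$ given $\mathcal F_t$. Gaussian conditioning gives

$$
\theta_i'=m-\Sigma\Lambda_{i,-i}(\Theta'_{-i}-\Theta_{-i})+\Sigma^{1/2}\xi,\qquad\xi\sim\mathcal N(0,I).
$$

By (9), w.o.p. the middle term changes $x^\top\theta_i'$ by at most $\tilde O(\omega^{-1/2})s(x)$. Also, w.o.p. $\max_{j\in F}x^\top\theta_j'$ is within $\tilde O(t^{-1/2})$ of $h(x)$. This error is $\tilde O(\omega^{-1/2})s(x)$ as well, by (11) and $q\le\tilde O(1/\omega)$. Thus

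$$
\mathbb P(E\mid\mathcal F_t)=\bar\Phi(z(x))\pm\tilde O(\omega^{-1/2}).
$$

Given $\mathcal F_t$, the sample is independent of $\theta_i$. By (26) and (10),

$$
\bar r_t\ge\langle s\chi_1(z)\rangle-o(1/(t\Delta)).
$$

By Lemma 6, this doubles the bound (28). Adding (25) and integrating gives the coefficient

$$
\frac1{d+1}+\frac{(d-1)(d+2)}{2(d+1)}=\frac d2 .
$$

This completes the proof of Theorem 2(a). ∎

## E PROOF OF PROPOSITION 3

(a) Given $\Psi$, the prior is a nondegenerate Gaussian with some boundary mass $S_\Psi$. Since (2) is linear in the prior density, $\mathbb E[S_\Psi]=S$. Theorem 1 applied conditionally on $\Psi$, followed by Fatou's lemma, gives the lower bound. Ignoring $\Psi$ gives the upper bound.

(b) We use the prism argument of Nazarov (2003). Rescale so that $\sigma_0=1$, and condition on $(\Psi,\Theta_{-i})$. Consider a facet of $P_i$ whose hyperplane lies at signed distance $r$ from the mean of $\theta_i$, measured along the outer normal. Its Gaussian surface measure is $a\varphi(r)$ for some $a\le1$. The outward prism over it has probability $a\bar\Phi(r)$.

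These prisms are disjoint and lie outside $P_i$. Put $r_0=\sqrt{2(d+1)\log K}$. By (4), the facets with $r\le r_0$ contribute at most $(1+r_0)\,\mathbb P(\theta_i\notin P_i\mid\Psi,\Theta_{-i})$. The others contribute at most $K^d\varphi(r_0)\le1/K$. Taking expectations and summing over $i$ gives $S\le(1+r_0)\mathbb E[K_{\rm v}]+1\le(2+r_0)\mathbb E[K_{\rm v}]$. ∎
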